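\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Hy}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\nats}{\mathbb N}
\newcommand{\reals}{\mathbb R}
\newcommand{\bh}{\mathbf h}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dist}{\mathrm{dist}}

\title{Optimal Error Bounds for Proper Learning}
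\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule is proper if its output belongs to the concept space being learned. This article determines the optimal error rate of proper learning in the realizable case, up to universal constants, at every sample size and confidence level. The result holds for every VC class on a countable instance space, and on general spaces under a mild approximation condition. The optimal rate is the unrestricted optimum plus one geometric term, which compares the distance of a labeled distribution from the class with the pairwise overlaps of error regions. The same formula applies when the outputs must lie in any other prescribed VC class. We deduce that proper learning of a class of VC dimension $d$ is equivalent to testing realizability with failure probability exponentially small in $d$. We also bound the optimal rate by a topological quantity, the Leray number, with no logarithmic factor. In particular, extremal classes are properly learnable at the unrestricted optimal rate. Finally, we show that every sample-consistent proper rule can be worse than the best proper rule by a logarithmic factor.
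\end{abstract}

\section{Introduction}

In supervised learning, a rule receives independent labeled examples and must return a classifier that is accurate on future examples. Often the classifier is also required to have a particular form. In the \emph{realizable case}, where the labels come from an unknown member of a known set $\C$ of classifiers, the most natural requirement is that the output belong to $\C$ as well. Such rules are called \emph{proper}. They include empirical risk minimization, the Closure algorithm, and the support vector machine. How small an error rate can a proper rule guarantee from $m$ examples?

For unrestricted rules, the answer depends on $\C$ only through its VC dimension \citep{hanneke16a}. Proper rules may need an extra logarithmic factor, and whether they do depends on finer properties of $\C$. \citet{hanneke16b} developed a technique for removing or reducing this factor for several kinds of rules, and asked which general families of rules attain the optimal bound, under which conditions on $\C$. For proper rules, \citet{bhmz} gave upper and lower bounds in terms of Helly-type parameters. These can differ by the whole logarithmic factor. The present article closes the gap for each concept space separately.

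\subsection{Basic Notation}

Let $\X$ be a measurable space with measurable singletons, let $\Y=\{-1,+1\}$, and let $\Z=\X\times\Y$. A \emph{classifier} is a measurable map $h:\X\to\Y$. Its \emph{error region} is $\ER(h)=\{(x,y):h(x)\neq y\}$, and for a finite measure $Q$ on $\Z$ we write $\er_Q(h)=Q(\ER(h))$. Fix a \emph{concept space} $\C$ of classifiers with $|\C|\geq3$ and VC dimension $d<\infty$. A set of examples is \emph{realizable} if some $h\in\C$ errs on none of them, and such an $h$ is \emph{consistent} with the set. A distribution $P$ on $\Z$ is realizable if $\er_P(h)=0$ for some $h\in\C$.

Also fix a nonempty \emph{output space} $\Hy$ of classifiers. A \emph{learning rule} is a possibly randomized map from samples to $\Hy$, so proper learning is the case $\Hy=\C$. Let $R_m(\delta)$ be the infimum of the values $\eps$ for which some learning rule, given $m$ independent examples from any realizable $P$, has error rate at most $\eps$ with probability at least $1-\delta$. Let $\bar R_m$ be the infimum, over learning rules, of the worst-case expected error rate.

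Let $\overline\Hy$ be the closure of $\Hy$ in the product topology on $\Y^\X$. For the upper bounds we assume that $\vc(\Hy)<\infty$, though its value never enters them, and that
\begin{equation}\label{eq:seq}
\text{each element of $\overline\Hy$ is the pointwise limit of a sequence in $\Hy$.}
\end{equation}
Condition \eqref{eq:seq} is automatic if $\X$ is countable or $\Hy$ is closed. It also holds if $\X$ is Polish and $\overline\Hy$ consists of functions of Baire class one \citep{bft}. This covers semialgebraic families of bounded complexity, whose limits are again semialgebraic \citep{ms}. As is customary, we take all rules and random quantities below to be measurable.

We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$, and $\Log(x)=\ln(\max\{x,e\})$. The relation $a\lesssim b$ means $a\leq cb$ for a universal constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Background and Summary of the Main Results}

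By results of \citet{vc74} and \citet{behw}, with probability at least $1-\delta$, every $h\in\C$ consistent with $m$ examples from a realizable $P$ satisfies
\begin{equation}\label{eq:classic}
\er_P(h)\lesssim\frac1m\left(d\,\Log\left(\frac md\right)+\Log\left(\frac1\delta\right)\right).
\end{equation}
In the other direction, for every output space and every $\delta\in(0,1/100)$,
\begin{equation}\label{eq:classic-lower}
R_m(\delta)\gtrsim\frac{d+\Log(1/\delta)}{m}\wedge1,
\qquad
\bar R_m\gtrsim\frac dm\wedge1
\end{equation}
\citep{behw,ehkv}. \citet{hanneke16a}, building on \citet{simon}, matched \eqref{eq:classic-lower} by a majority vote, which is an improper rule.

Proper rules matching \eqref{eq:classic-lower} are known for intersection-closed classes \citep{darnstadt,hanneke16b}, and for halfspaces and maximum classes \citep{bhmz}. Each of these can be derived from a sample compression scheme with special properties. The bound \eqref{eq:classic} has also been refined through the star number \citep{hanneke16b} and local entropy \citep{zh}. Those refinements apply to all consistent rules at once, so they do not detect the advantage of a well-chosen one.

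The closest earlier work is that of \citet{bhmz}. A \emph{hollow star} is a finite set of examples that is not realizable, although all of its proper subsets are. They prove that a hollow star of size $k$ forces proper rules to have error rate of order at least $\frac1k\wedge\frac{\Log(k)}m$. They also give a proper rule with error rate of order $\frac{k_p^2}{m}(d\,\Log(k_p)+\Log(1/\delta))$, where the projection number $k_p$ equals the largest size of a hollow star when $\C$ is closed. These parameters do not determine the optimal rate, as we illustrate in Section~\ref{sec:conditions}.

Our main result (Theorem~\ref{thm:main}) is that
\[
R_m(\delta)\asymp\left(\rho_m+\frac{d+\Log(1/\delta)}{m}\right)\wedge1 ,
\]
where $\rho_m$ is a quantity we call the \emph{hollow radius}. It is the largest distance from $\Hy$ of a weighted set of examples on which members of $\C$ can err in almost disjoint ways. The upper bound comes from a new learning rule. It uses consistent classifiers on half-samples only to judge which distributions are plausible, and then chooses its output by solving a game against those distributions.

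We give three applications.
\begin{itemize}
\item \citet{ggr} observed that a proper learner yields a test of realizability. We prove a converse: tests with failure probability exponentially small in $d$ yield proper learners of the same accuracy (Theorem~\ref{thm:testing}).
\item If the simplicial complexes of realizable sets have no homology in dimensions $\lambda$ and above, then a proper rule achieves error rate of order $(\lambda+\Log(1/\delta))/m$ (Theorem~\ref{thm:leray}). For extremal classes this matches \eqref{eq:classic-lower}. The general bound of \citet{bhmz} gives $(d^3\Log(d)+d^2\Log(1/\delta))/m$ for closed extremal classes.
\item There are classes and sample sizes for which a proper rule has expected error of order $d/m$, while no consistent proper rule improves on \eqref{eq:classic} (Theorem~\ref{thm:erm}).
\end{itemize}
Our learning rule is randomized, as the model of \citet{bhmz} permits. We make no claim about its computational efficiency.

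\section{Bounds for Learning with a Prescribed Output Space}\label{sec:main}

We begin with the complexity measure. For a finite measure $Q$ on $\Z$, a tuple $\bh=(h_1,\ldots,h_N)$ of members of $\C$, and a real $m>0$, let
\[
\dist(Q)=\inf_{g\in\Hy}\er_Q(g),
\qquad
\omega_m(Q,\bh)=\frac1m\ln\Bigg(\frac1{N^2}\sum_{i,j\in[N]}e^{\,m\,Q(\ER(h_i)\cap\ER(h_j))}\Bigg).
\]
Thus $\omega_m$ is a soft maximum of the pairwise overlaps of the error regions, including the pairs with $i=j$.

\begin{definition}\label{def:rho}
A \emph{configuration} is a pair $(Q,\bh)$ in which $Q$ has finite support and total mass at most $1$. It is \emph{hollow at scale $m$} if $\dist(Q)\geq4\,\omega_m(Q,\bh)$. The \emph{hollow radius} $\rho_m$ is the supremum of $\dist(Q)$ over the configurations that are hollow at scale $m$.
\end{definition}

By Jensen's inequality, $\omega_m$ is nondecreasing in $m$ and is at least the average overlap. For $\theta\in(0,1]$ we have $\dist(\theta Q)=\theta\,\dist(Q)$ and
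\begin{equation}\label{eq:dilute}
\omega_m(\theta Q,\bh)=\theta\,\omega_{\theta m}(Q,\bh)\leq\theta\,\omega_m(Q,\bh).
\end{equation}
It follows that $\rho_m\in[0,1]$ and
\begin{equation}\label{eq:scale}
\frac m{m'}\,\rho_m\leq\rho_{m'}\leq\rho_m\qquad\text{whenever } m\leq m'.
\end{equation}

\begin{example}\label{ex:rows}
Suppose $jq$ distinct examples are arranged in $j$ rows of length $q\geq5$, and every $g\in\Hy$ errs somewhere in each row. Suppose also that, for each choice of one example per row, some member of $\C$ errs on the chosen examples and on none of the others. Let $\bh$ list $q^j$ such classifiers, one per choice, and let $Q$ give each example mass $w=\frac1{jq}\wedge\frac{\ln(q/4)}m$. For $y=e^{mw/4}$ we have $y^4-1\leq4y^3(y-1)\leq q(y-1)$, so
\[
e^{m\,\omega_m(Q,\bh)}=\left(1+\frac{y^4-1}{q}\right)^j\leq y^j=e^{mjw/4}.
\]
Since $\dist(Q)\geq jw$, the configuration is hollow at scale $m$, and $\rho_m\geq\frac1q\wedge\frac{j\ln(q/4)}m$. A hollow star is the case $j=1$, $\Hy=\C$.
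\end{example}

\begin{theorem}\label{thm:main}
For every $m\in\nats$ and $\delta\in(0,1/100)$,
\[
R_m(\delta)\asymp\left(\rho_m+\frac{d+\Log(1/\delta)}{m}\right)\wedge1 .
\]
Furthermore,
\[
\bar R_m\asymp\left(\rho_m+\frac dm\right)\wedge1 .
\]
One learning rule, which does not depend on $\delta$, attains all of these bounds.
\end{theorem}

The next two subsections prove the two directions.

\subsection{The Upper Bound}

We prove the upper bound in a more general form, which will be reused in the applications.

\begin{theorem}\label{thm:upper}
Let $m\in\nats$ and $a,b\geq0$, and suppose every configuration satisfies
\begin{equation}\label{eq:ab}
\dist(Q)\leq a+b\,\omega_m(Q,\bh).
\end{equation}
Then there is a learning rule using $m$ examples whose output $\hat g$ satisfies, for every realizable $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\er_P(\hat g)\lesssim a+(b+1)\,\frac{d+\Log(1/\delta)}m .
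\]
Consequently $\E[\er_P(\hat g)]\lesssim a+(b+1)d/m$.
\end{theorem}

A configuration that is hollow at scale $m$ has $\dist(Q)\leq\rho_m$, and any other has $\dist(Q)<4\omega_m(Q,\bh)$. So \eqref{eq:ab} always holds with $a=\rho_m$ and $b=4$, and Theorem~\ref{thm:upper} gives the upper bounds in Theorem~\ref{thm:main}.

The proof uses two lemmas. The first says that independently trained consistent classifiers share few errors. \citet{ahlz} bounded the expectation of this overlap, and \citet{rz} obtained the optimal tail in their analysis of the majority of three classifiers. We claim no novelty for the lemma, but prove the form we need in Appendix~\ref{app:overlap}.

\begin{lemma}\label{lem:overlap}
There is a universal constant $c_0>0$ with the following property. Let $P$ be realizable, and let $h,h'$ be independent random members of $\C$, each consistent with its own sample of $n$ independent examples from $P$. Then
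\[
\E\left[e^{\,c_0n\,P(\ER(h)\cap\ER(h'))}\right]\leq2e^d .
\]
\end{lemma}

In \eqref{eq:ab}, the good member of $\Hy$ may depend on $Q$. The second lemma replaces it by one list that is good for all $Q$. Passing from a mixed strategy to a short list through the dual VC dimension is a device of \citet{my}.

\begin{lemma}\label{lem:game}
Assume \eqref{eq:ab}. For every tuple $\bh$ there are $g_1,\ldots,g_K\in\overline\Hy$ such that every measure $Q$ on $\Z$ of mass at most $1$ satisfies
\begin{equation}\label{eq:game}
\frac1K\sum_{k=1}^K\er_Q(g_k)\leq a+b\,\omega_m(Q,\bh)+\frac1m .
\end{equation}
\end{lemma}

\begin{proof}
Fix a finite $\X_0\subseteq\X$. One player picks a distribution $\mu$ on the finitely many restrictions of members of $\Hy$ to $\X_0$. The other picks a measure $Q$ of mass at most $1$ on $\X_0\times\Y$. The payoff $\E_{g\sim\mu}[\er_Q(g)]-b\,\omega_m(Q,\bh)$ is continuous, linear in $\mu$, and concave in $Q$, and both strategy sets are compact and convex. By the minimax theorem and \eqref{eq:ab}, some $\mu$ keeps the payoff at most $a$ against every $Q$.

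The sets $\{g\in\Hy:g(x)=+1\}$, for $x\in\X$, have VC dimension less than $2^{\vc(\Hy)+1}$ \citep{assouad}. By uniform convergence \citep{vc71}, there is a $K$, depending only on $m$ and $\vc(\Hy)$, such that some $g_1,\ldots,g_K\in\Hy$ approximate $\mu(g:g(x)=+1)$ within $1/m$ at every $x\in\X_0$. This tuple satisfies \eqref{eq:game} for all $Q$ supported on $\X_0\times\Y$. The tuples with that property form a closed subset of the compact space $\overline\Hy^{\,K}$, and these subsets have the finite intersection property as $\X_0$ varies. Hence one tuple satisfies \eqref{eq:game} for all finitely supported $Q$.

By \eqref{eq:seq}, its members are measurable. The sets $\ER(h_i)$ and $\ER(g_k)$ generate a finite partition of $\Z$. Moving the mass of each cell to one of its points changes neither side of \eqref{eq:game}, so the inequality holds for every $Q$.
\end{proof}

We now describe the rule. We may suppose $m\geq4$, since otherwise the bound is trivial. Let $n=\lfloor m/4\rfloor$. From the sample take $n$ pairs $(Z_{j,0},Z_{j,1})$, $j\in[n]$, and two further blocks $S_1,S_2$ of $n$ examples each.

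\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item For each $\sigma\in\{0,1\}^n$, apply a fixed consistent rule to $(Z_{j,\sigma_j})_{j\in[n]}$ to get $h_\sigma\in\C$. Let $\bh=(h_\sigma)_\sigma$.
\item Choose $g_1,\ldots,g_K\in\overline\Hy$ satisfying \eqref{eq:game} for $\bh$.
\item Choose sequences $(g_{k,s})_{s\in\nats}$ in $\Hy$ converging pointwise to $g_k$. Let $\tau(x)$ be the least $s$ such that $g_{k,s'}(x)=g_k(x)$ for all $k$ and all $s'\geq s$. Let $\hat s$ be the maximum of $\tau$ on $S_1$, and let $\tilde g_k=g_{k,\hat s}$.
\item Draw $k_1,k_2,\ldots$ independently and uniformly from $[K]$. Let $M_i$ be the number of mistakes of $\tilde g_{k_i}$ on $S_2$. Return $\hat g=\tilde g_{k_i}$ for an $i$ minimizing $M_i+i$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 3 is unnecessary when $\Hy$ is closed, and only the first $n+1$ draws matter in Step 4.

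\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t=\ln(5/\delta)$ and $\theta=\frac{c_0}{32}\wedge\frac1{64}$. Since $m\leq8n$, we have $\theta m\leq\frac{c_0n}4\wedge\frac n8$.

\emph{Steps 1 and 2.} Write $V_{\sigma\sigma'}=P(\ER(h_\sigma)\cap\ER(h_{\sigma'}))$. Suppose $\sigma$ and $\sigma'$ differ in at least $n/4$ places. Given the examples they share, $h_\sigma$ and $h_{\sigma'}$ are independent, and each is consistent with at least $n/4$ fresh examples. Lemma~\ref{lem:overlap} then gives $\E[e^{\theta mV_{\sigma\sigma'}}]\leq2e^d$. By Hoeffding's inequality, the other pairs form a fraction at most $e^{-n/8}$ of all pairs, and each of them has $e^{\theta mV_{\sigma\sigma'}}\leq e^{n/8}$. Therefore
\[
\E\left[e^{\,m\,\omega_m(\theta P,\bh)}\right]\leq2e^d+1\leq e^{d+1}.
\]
By Markov's inequality and \eqref{eq:game} with $Q=\theta P$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:list}
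\frac1K\sum_{k=1}^K\er_P(g_k)\leq\frac1\theta\left(a+\frac{b(d+1+t)+1}{m}\right).
\end{equation}

\emph{Step 3.} Condition on the pairs, and let $s_0$ be the least $s\in\nats$ with $P(\tau>s)\leq t/n$. Either $s_0=1$ or $P(\tau\geq s_0)>t/n$. In both cases $\hat s\geq s_0$ with probability at least $1-e^{-t}$, and then
\begin{equation}\label{eq:approx}
\er_P(\tilde g_k)\leq\er_P(g_k)+t/n\qquad\text{for all }k\in[K].
\end{equation}

\emph{Step 4.} Condition also on $S_1$. Let $\bar\eps=\frac1K\sum_k\er_P(\tilde g_k)$ and $\eps_i=\er_P(\tilde g_{k_i})$. Each draw has $\eps_i\leq2\bar\eps$ with probability at least $1/2$, so the first such index $i_0$ is at most $2t+1$ with probability at least $1-e^{-t}$. Given the draws, $M_i$ is binomial, so $\E[e^{M_i}]\leq e^{2n\eps_i}$ and $\E[e^{-M_i}]\leq e^{-n\eps_i/2}$. By Markov's inequality and a union bound, with probability at least $1-2e^{-t}$,
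\[
M_{i_0}\leq4n\bar\eps+t
\qquad\text{and}\qquad
n\eps_i/2\leq M_i+i+t\quad\text{for all }i .
\]
The selected index has $M_i+i\leq M_{i_0}+i_0$, and hence $\er_P(\hat g)\leq8\bar\eps+(8t+2)/n$.

All of these events hold together with probability at least $1-5e^{-t}=1-\delta$. Combining the last inequality with \eqref{eq:list} and \eqref{eq:approx} proves the first claim. The rule does not depend on $\delta$, so integrating the tail bound proves the second.
\end{proof}

\subsection{The Lower Bound}

We turn a configuration into a learning problem by picking a target from $\bh$ and deleting its error region from $Q$. This kind of target-dependent distribution goes back to \citet{dss}, and was used by \citet{bhmz} for hollow stars. Here the error regions may overlap, and may be much larger than $\dist(Q)$. We handle this with the planting argument that \citet{mnsz} used to prove the spread lemma.

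Fix a configuration $(Q,\bh)$ and write $E_i=\ER(h_i)$. Let $I\subseteq[N]$ have $|I|\geq N/2$, and let $F$ be a finitely supported probability measure on $\Z$ with $F(E_i)=0$ for all $i\in I$. Such a pair always exists: put $F$ on one point $x$, with a label that at least half of the $h_i$ assign to $x$. Let $\nu_0=Q+F$, and for $i\in I$ let $\nu_i$ be the restriction of $\nu_0$ to $\Z\setminus E_i$. All of these measures have mass in $[1,2]$. Let $P_0$ and $P_i$ be their normalizations. For $i\in I$, the distribution $P_i$ is realizable.

Under $\Prob_i$, for $i\in I\cup\{0\}$, let $\Pi$ be a Poisson process of intensity $4m\nu_i$. It has fewer than $m$ points with probability at most $2^me^{-2m}<1/3$. Otherwise, $m$ of its points drawn at random without replacement form an independent sample from $P_i$. For $i,j\in I$, the likelihood ratios satisfy
\begin{equation}\label{eq:second}
L_i=\frac{\mathrm d\Prob_i}{\mathrm d\Prob_0}=e^{4mQ(E_i)}\,\ind[\Pi\cap E_i=\emptyset],
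\qquad
\E_0[L_iL_j]=e^{4mQ(E_i\cap E_j)} .
\end{equation}
Write $\bar L=\frac1{|I|}\sum_{i\in I}L_i$.

\begin{lemma}\label{lem:lower}
Suppose $(Q,\bh)$ is hollow at scale $16m$ and $r=\dist(Q)\geq5/m$. Then for every learning rule there is an $i\in I$ such that, given $m$ examples from $P_i$, the rule has error rate at least $r/8$ with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Draw $i$ uniformly from $I$, and then draw $\Pi$ from $\Prob_i$. Let $\hat g$ be the output of the rule on $m$ points drawn from $\Pi$, or a fixed member of $\Hy$ if there are too few points. Let $j$ be drawn from the posterior distribution of $i$ given $\Pi$, independently of $(i,\hat g)$ given $\Pi$.

Call an index $l$ \emph{served} if $Q(\ER(\hat g)\setminus E_l)<r/4$. Since $\er_Q(\hat g)\geq r$, if both $i$ and $j$ are served then $Q(E_i\cap E_j)\geq r/2$. Given $(\Pi,\hat g)$, the indices $i$ and $j$ are independent and identically distributed. So by Jensen's inequality,
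\[
\Prob(i\text{ is served})^2\leq\Prob\big(Q(E_i\cap E_j)\geq r/2\big).
\]
The law of $\Pi$ has density $\bar L$ with respect to $\Prob_0$, so $\Prob(\bar L\leq\eta)\leq\eta$ for every $\eta>0$. The posterior probability of an index $l$ is $L_l/(|I|\bar L)$. Let $B$ be the set of pairs $(l,l')\in I^2$ with $Q(E_l\cap E_{l'})\geq r/2$. By \eqref{eq:second},
\begin{align*}
\Prob\big((i,j)\in B,\ \bar L>\eta\big)
&\leq\frac1{\eta|I|^2}\sum_{(l,l')\in B}e^{4mQ(E_l\cap E_{l'})}\\
&\leq\frac4\eta\,e^{-6mr}\,e^{16m\,\omega_{16m}(Q,\bh)}
\leq\frac4\eta\,e^{-2mr}.
\end{align*}
Taking $\eta=2e^{-mr}$ gives $\Prob(i\text{ is served})\leq2e^{-mr/2}<1/6$. Thus, with probability greater than $1/2$, the process $\Pi$ has at least $m$ points and $i$ is not served. On this event $\er_{P_i}(\hat g)\geq r/8$. Averaging over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
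Only the lower bounds remain. If $\rho_{16m}>5/m$, then Lemma~\ref{lem:lower} and \eqref{eq:scale} give $R_m(\delta)\geq\rho_m/128$ and $\bar R_m\geq\rho_m/256$. Otherwise $\rho_m\leq\frac{80}m\wedge1$. In either case, combining with \eqref{eq:classic-lower} proves the claim.
\end{proof}

\subsection{Necessary and Sufficient Conditions for Optimal Proper Learning}\label{sec:conditions}

By Theorem~\ref{thm:main}, proper rules match \eqref{eq:classic-lower} at sample size $m$ exactly when $\rho_m\lesssim d/m$. If we ask only about the dependence on $m$, the condition simplifies. The next statement was proved by \citet{bhmz} for closed classes.

\begin{corollary}\label{cor:helly}
Let $\Hy=\C$. Then $\sup_m m\bar R_m<\infty$ if and only if the hollow stars of $\C$ have bounded size.
\end{corollary}

\begin{proof}
Necessity follows from Example~\ref{ex:rows} with $j=1$ and Theorem~\ref{thm:main}. For sufficiency, let $k$ bound the sizes and fix a configuration. Let $\ell(z)$ be the fraction of the $h_i$ that err on $z$. Any $k$ support points with $\ell<1/k$ are classified correctly by some $h_i$. So the support points with $\ell<1/k$ contain no hollow star, and are therefore realizable. Hence
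\[
\dist(Q)\leq Q(\ell\geq1/k)\leq k^2\int\ell^2\,\mathrm dQ\leq k^2\omega_m(Q,\bh),
\]
and Theorem~\ref{thm:upper} applies with $a=0$ and $b=k^2$.
\end{proof}

Hollow stars do not determine the rate itself. On a grid with $d$ rows and $q\geq16$ columns, consider the classifiers with exactly one positive point in each row. Example~\ref{ex:rows} gives $\bar R_m\gtrsim d\ln(q)/m$ for $m\geq dq\ln q$. Now allow every row except the first to have no positive point. A proper rule can label only the observed positives as positive in those rows, and choose any consistent point in the first row. This gives $\bar R_m\lesssim(d+\ln q)/m$. Both classes have VC dimension $d$, and in both the largest hollow star has size $q$.

\section{Application to Testing Realizability}

An \emph{$(\eps,\delta)$-test} receives $m$ independent examples from an arbitrary distribution $P$ on $\Z$, and may use randomness. It must accept with probability at least $1-\delta$ if $P$ is realizable, and reject with probability at least $1-\delta$ if $\dist(P)>\eps$. Let $T_m(\delta)$ be the infimum of the values $\eps\in[0,1]$ for which such a test exists.

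A test returns one bit, while a learning rule must exhibit a good member of $\Hy$. At high confidence, the two tasks nevertheless have the same difficulty.

\begin{theorem}\label{thm:testing}
For every $m\in\nats$ and $0<\delta\leq e^{-d}/144$,
\[
R_m(\delta)\asymp\left(T_m(\delta)+\frac{\Log(1/\delta)}m\right)\wedge1 .
\]
In particular, $\bar R_m\asymp\big(T_m(e^{-d}/144)+d/m\big)\wedge1$.
\end{theorem}

\begin{proof}
Suppose an $(\eps,\delta)$-test exists, and let $L=\frac12\ln(1/\delta)$. Take a configuration with $\dist(Q)>2\eps$, and use the construction preceding Lemma~\ref{lem:lower}. Run the test on $m$ points drawn from $\Pi$, rejecting if there are too few. For each $i\in I$, this accepts with $\Prob_i$-probability at least $\frac23(1-\delta)\geq0.6$. Since $\dist(P_0)>\eps$, it accepts with $\Prob_0$-probability at most $\delta$. The Cauchy--Schwarz inequality and \eqref{eq:second} give
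\[
0.36\leq\delta\,\E_0[\bar L^2]\leq4\delta\,e^{4m\,\omega_{4m}(Q,\bh)} ,
\]
so $4m\,\omega_{4m}(Q,\bh)>\ln\frac1{12\delta}\geq L$.

Thus every configuration with $4m\,\omega_{4m}\leq L$ has $\dist(Q)\leq2\eps$. For any other configuration, \eqref{eq:dilute} lets us apply this to $\theta Q$ with $\theta=L/(4m\,\omega_{4m}(Q,\bh))$. In both cases,
\[
\dist(Q)\leq2\eps+\frac{8\eps m}{L}\,\omega_{4m}(Q,\bh).
\]
Since $d+\Log(1/\delta)\leq4L$, Theorem~\ref{thm:upper} gives $R_{4m}(\delta)\lesssim\eps+\Log(1/\delta)/m$. Theorem~\ref{thm:main} and \eqref{eq:scale} give $R_m(\delta)\lesssim R_{4m}(\delta)$, which proves one direction.

The other direction is the argument of \citet{ggr}. By \eqref{eq:classic-lower}, it is enough to show $T_m(\delta)\lesssim R_m(\delta)$ for $m\geq2$. Let $n=\lfloor m/2\rfloor$, $t=\ln(2/\delta)$, and $\eps>R_n(\delta/2)$. Learn from $n$ examples, and accept if the output makes at most $2n\eps+t$ mistakes on $n$ others. By the binomial bounds used for Step 4 above, this is a $(4\eps+4t/n,\delta)$-test. Theorem~\ref{thm:main} and \eqref{eq:scale} now give $T_m(\delta)\lesssim R_m(\delta)$.

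For the final claim, note that $\bar R_m\asymp R_m(e^{-d}/144)$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Application to Extremal Classes and Classes of Small Leray Number}

In this section $\Hy=\C$. Theorem~\ref{thm:main} lets us prove that a good proper rule exists by showing that samples from distributions far from $\C$ are rarely realizable. This is a question of fractional Helly type, for which topological methods are available.

For a finite sequence $z_1,\ldots,z_n\in\Z$, with repetitions allowed, the sets $J\subseteq[n]$ for which $\{z_j:j\in J\}$ is realizable form a simplicial complex.

\begin{definition}
The \emph{Leray number} of $\C$ is the least $\lambda$ such that all of these complexes have vanishing reduced rational homology in every dimension $i\geq\lambda$. It is $\infty$ if there is no such $\lambda$.
\end{definition}

The homology of these complexes was studied as a complexity measure by \citet{yang}. We always have $\lambda\geq d$, because taking both labels on $d$ shattered points produces a sphere of dimension $d-1$.

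\begin{theorem}\label{thm:leray}
If $\C$ has Leray number $\lambda<\infty$, then $\rho_m\leq3\lambda/m$ for every $m$. Consequently, some proper learning rule satisfies, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\er_P(\hat g)\lesssim\frac{\lambda+\Log(1/\delta)}m .
\]
\end{theorem}

The proof uses a probabilistic form of the upper bound theorem of \citet{kalai} and \citet{eckhoff}, in the generality of Leray complexes \citep[see][]{akmm}. Appendix~\ref{app:faces} derives it from standard results.

\begin{lemma}\label{lem:faces}
Let $\lambda,s\in\nats$, and let $\K$ be a simplicial complex on $[n]$ whose faces have at most $n-s$ elements. Suppose every induced subcomplex of $\K$ has vanishing reduced rational homology in dimensions $i\geq\lambda$. If $J$ contains each element of $[n]$ independently with probability $p$, then $\Prob(J\in\K)\leq2^\lambda e^{-ps/2}$.
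\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:leray}]
Let $(Q,\bh)$ be hollow at scale $m$, with $r=\dist(Q)>0$. Let $\Pi$ be a Poisson process of intensity $mQ$, and define
\[
U=\frac1N\sum_{i=1}^Ne^{m\,\er_Q(h_i)}\,\ind[\Pi\cap\ER(h_i)=\emptyset].
\]
Then $\E[U]=1$ and $\E[U^2]=e^{m\,\omega_m(Q,\bh)}\leq e^{mr/4}$. If $U>0$ then $\Pi$ is realizable. By the Cauchy--Schwarz inequality, $\Pi$ is therefore realizable with probability at least $e^{-mr/4}$.

For a large integer $u$, form a sequence containing $\lceil uQ(\{z\})\rceil$ copies of each support point $z$. Every realizable subsequence omits at least $\lceil ur\rceil$ terms. Keep each term independently with probability $m/u$. By Lemma~\ref{lem:faces}, the result is realizable with probability at most $2^\lambda e^{-mr/2}$. As $u\to\infty$, the set of distinct examples kept converges in distribution to the support of $\Pi$. Hence $e^{-mr/4}\leq2^\lambda e^{-mr/2}$, which gives $r\leq3\lambda/m$.

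The error bound follows from Theorem~\ref{thm:upper} and $d\leq\lambda$.
\end{proof}

A class on a finite domain is \emph{extremal}, or \emph{ample}, if each set it shatters is also shattered by a subclass whose members all agree outside that set. We call $\C$ extremal if all of its finite restrictions are. Extremal classes include the maximum classes. They have sample compression schemes of size $d$ \citep{mw}, but compression alone yields only a bound of the form \eqref{eq:classic}.

\begin{corollary}\label{cor:extremal}
If $\C$ is extremal, then proper learning attains the unrestricted optimum: for every $m\in\nats$ and $\delta\in(0,1/100)$,
\[
R_m(\delta)\asymp\frac{d+\Log(1/\delta)}m\wedge1 .
\]
\end{corollary}

\begin{proof}
It suffices to show $\lambda\leq d$. The \emph{cube complex} of a class on a finite domain consists of the faces of the Boolean cube all of whose vertices belong to the class. We use two known facts \citep[see][]{ccmw}. Fixing the labels of some points in an extremal class leaves an extremal class. The cube complex of a nonempty extremal class is contractible.

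Given $z_1,\ldots,z_n$, restrict $\C$ to the instances that occur, and let $\Gamma$ be the cube complex of the restriction. Its dimension is at most $d$, since the directions of any cube are shattered. Let $\Gamma_j$ be the cube complex of the classifiers correct on $z_j$. Every nonempty intersection of the $\Gamma_j$ is contractible. By the nerve theorem, the complex of realizable subsequences is homotopy equivalent to $\bigcup_j\Gamma_j$.

This union has no cells of dimension above $d$. Any $d$-cycle in it is a $d$-cycle of the contractible complex $\Gamma$, which has no $(d+1)$-cells, so the cycle is zero. Hence the homology vanishes in all dimensions $i\geq d$.
\end{proof}

For halfspaces in $\reals^p$, the complexes above are nerves of convex subsets of $\reals^{p+1}$, so $\lambda=p+1=d$. Theorem~\ref{thm:leray} thus also gives a new proof that halfspaces are properly learnable at the optimal rate, a fact that \citet{bhmz} obtained through the support vector machine.

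\section{Application to Consistent Learners}

Algorithm~1 may return a classifier that errs on the sample. For some classes, any optimal proper rule must do so.

\begin{theorem}\label{thm:erm}
For every sufficiently large $j$, there is a finite class $\C$ with $d\in\{j,j+1\}$ such that, at sample size $m=2^j$, proper learning has $\bar R_m\lesssim d/m$, while every consistent proper rule has, for some realizable $P$,
\[
\E[\er_P(\hat g)]\gtrsim\frac dm\,\Log\left(\frac md\right).
\]
\end{theorem}

\begin{proof}
Let $k=\lceil m/(8j)\rceil$ and $q=\lfloor\sqrt{m/j}\rfloor$. The space $\X$ is the disjoint union of a set $A$ of $k$ points and a grid with $j$ rows and $q$ columns. Let $\C=\C_1\cup\C_2$. The members of $\C_1$ have exactly one positive point in $A$ and at most one in each row. The members of $\C_2$ have no positive point in $A$ and exactly one in each row. No classifier has more than $j+1$ positive points, and a column is shattered, so $d\in\{j,j+1\}$.

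Consider the rule whose positive points are the observed positives, together with a uniformly random point of $A$ if no positive was observed in $A$. Its output lies in $\C_1$. Each positive point of the target contributes at most $1/m$ to its expected error rate, and the random point contributes at most $1/k$. Thus $\bar R_m\leq(9j+1)/m$.

Now take $\C_2$ as the output space. Apply Example~\ref{ex:rows} at scale $16m$ to the negatively labeled grid, with $\bh$ listing $\C_2$. Since $jq^2\leq m$, this gives a hollow configuration with $r=\dist(Q)=j\ln(q/4)/(16m)$, and $r\geq5/m$ for large $j$. In the construction preceding Lemma~\ref{lem:lower}, let $I=[N]$ and let $F$ be uniform on $A\times\{-1\}$.

Given a consistent proper rule, replace its output by a fixed member of $\C_2$ whenever it lies in $\C_1$. By Lemma~\ref{lem:lower}, under some $P_i$ the modified rule has error rate at least $r/8$ with probability greater than $1/2$. The two rules coincide when the sample contains all of $A$, since then no member of $\C_1$ is consistent. For large $j$, this event fails with probability at most $ke^{-m/(2k)}\leq me^{-2j}\leq1/4$. So the original rule has expected error rate at least $r/32\gtrsim\frac dm\Log(m/d)$.
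\end{proof}

The optimal rate among consistent proper rules is therefore a different quantity from the one determined here. Characterizing it for every class remains open.

\appendix

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Throughout, $P$ is realizable, and $h$ is a random member of $\C$ consistent with $n$ independent examples from $P$. We first localize \eqref{eq:classic} to a fixed region, by the conditioning argument of \citet{hanneke16b}.

\begin{lemma}\label{lem:local}
There is a universal constant $c_1\geq8$ such that, for every measurable $W\subseteq\Z$ and $t>0$, with probability at least $1-e^{-t}$,
\[
P(\ER(h)\cap W)\leq\frac{c_1}n\left(d\,\Log\left(\frac{nP(W)}d\right)+t\right).
\]
\end{lemma}

\begin{proof}
Let $w=P(W)$. The claim is trivial if $nw\leq8(t+1)$. Otherwise, a Chernoff bound shows that the number $n'$ of examples in $W$ is at least $nw/2$, except with probability $e^{-t-1}$. Given $n'$, these examples are independent with the realizable distribution $P(\cdot\mid W)$. By \eqref{eq:classic}, except with a further probability $e^{-t-1}$,
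\[
P(\ER(h)\cap W)\lesssim\frac w{n'}\big(d\,\Log(n'/d)+t+1\big).
\]
The right side is nonincreasing in $n'$, so we may substitute $nw/2$ for $n'$.
\end{proof}

The next lemma is the level-set argument of \citet{ahlz}, applied conditionally on an event.

\begin{lemma}\label{lem:levels}
There is a universal constant $c_2$ such that, for every event $G$ of probability $p>0$, the function $\ell(z)=\Prob(z\in\ER(h)\mid G)$ satisfies
\[
\int\ell^{3/2}\,\mathrm dP\leq c_2\,\frac{d+\ln(1/p)}n .
\]
\end{lemma}

\begin{proof}
Let $D=d+\ln(1/p)$. For $u\in(0,1]$, let $W_u=\{\ell\geq u\}$, $w=P(W_u)$, and $y=nw/D$. Conditioning on $G$ multiplies probabilities by at most $1/p$. Integrating the tail bound of Lemma~\ref{lem:local} therefore gives
\[
uw\leq\E\big[P(\ER(h)\cap W_u)\mid G\big]
\leq\frac{c_1}n\big(d\,\Log(nw/d)+\ln(1/p)+1\big)
\leq\frac{2c_1D}n\Log(y).
\]
The last step uses that $x\mapsto x\,\Log(nw/x)$ is nondecreasing. Since $\Log(y)\leq2y^{1/5}$ for $y\geq1$, we get $y\leq(4c_1/u)^{5/4}$, which also holds trivially if $y<1$. Thus
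\[
\int\ell^{3/2}\,\mathrm dP=\int_0^1\tfrac32u^{1/2}P(W_u)\,\mathrm du\leq6(4c_1)^{5/4}\,\frac Dn .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
For $\mathbf z\in\Z^j$, let $p_j(\mathbf z)$ be the probability that $h$ errs on all entries of $\mathbf z$. Fix $k\in\nats$. For $0\leq j\leq k$, let $\alpha_j=\frac32+\frac j{2k}$ and $I_j=\int p_j^{\alpha_j}\,\mathrm dP^j$, so that $I_0=1$.

Let $j<k$ and $p_j(\mathbf z)>0$. Then $p_{j+1}(\mathbf z,z)=p_j(\mathbf z)\ell(z)$, where $\ell$ is the function in Lemma~\ref{lem:levels} for the event that $h$ errs on all of $\mathbf z$. Since $\ell^{\alpha_{j+1}}\leq\ell^{3/2}$,
\[
I_{j+1}\leq\frac{c_2}n\int_{\{p_j>0\}}p_j^{\alpha_j}\;p_j^{1/(2k)}\big(d+\ln(1/p_j)\big)\,\mathrm dP^j\leq\frac{c_2(d+k)}n\,I_j .
\]
Here we used $p^{1/(2k)}\ln(1/p)\leq2k/e\leq k$. As $\alpha_k=2$, we obtain $\int p_k^2\,\mathrm dP^k\leq(c_2(d+k)/n)^k$. The same holds for the function $p_k'$ defined from $h'$.

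Let $V=P(\ER(h)\cap\ER(h'))$. By independence and the Cauchy--Schwarz inequality,
\[
\E[V^k]=\int p_k\,p'_k\,\mathrm dP^k\leq\left(\frac{c_2(d+k)}n\right)^k .
\]
Since $(d+k)^k/k!\leq e^{d+k}$, the choice $c_0=1/(2ec_2)$ gives $\E[e^{c_0nV}]\leq e^d\sum_{k\geq0}2^{-k}=2e^d$.
\end{proof}

\section{Proof of Lemma~\ref{lem:faces}}\label{app:faces}

All homology is reduced and rational. We use two standard results, combined as in \citet{er}.
\begin{itemize}
\item \emph{Alexander duality} \citep[see][]{bt}. Let $\mathcal L$ be a complex on a finite set $J$, with $J\notin\mathcal L$. The $i$th homology of $\{D\subseteq J:J\setminus D\notin\mathcal L\}$ is isomorphic to the $(|J|-i-3)$th cohomology of $\mathcal L$.
\item \emph{The theorems of Reisner and Stanley} \citep[see][Chapter II]{stanley}. Suppose all facets of a complex $\Delta$ have $f$ elements, and the link of each face $D$, including $D=\emptyset$, has no homology below dimension $f-|D|-1$. Then the polynomial $\eta(t)=\sum_{D\in\Delta}t^{|D|}(1-t)^{f-|D|}$ has nonnegative coefficients.
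\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:faces}]
If $B$ is binomial with at least $s$ trials and success probability $p$, then
\begin{equation}\label{eq:binomial}
\Prob(B\leq\lambda)\leq2^\lambda\,\E[2^{-B}]\leq2^\lambda e^{-ps/2}.
\end{equation}
Taking $B=|J|$ settles the case $n-s<\lambda$, so suppose $n-s\geq\lambda$.

Let $\K'$ consist of $\K$ together with all sets of at most $\lambda$ elements. Its faces still have at most $n-s$ elements. For $W\notin\K'$, the subcomplex of $\K'$ induced on $W$ has no homology in dimensions $i\geq\lambda$, since no faces of those dimensions were added. It has none in dimensions $i\leq\lambda-2$, since it contains the full $(\lambda-1)$-skeleton. So its homology is confined to dimension $\lambda-1$.

Let $\Delta=\{D\subseteq[n]:[n]\setminus D\notin\K'\}$ and $f=n-\lambda-1$. The link of $D\in\Delta$ is the Alexander dual of the subcomplex of $\K'$ induced on $[n]\setminus D$. Its homology is therefore confined to dimension $f-|D|-1$. The link of a facet is $\{\emptyset\}$, which has homology in dimension $-1$, so every facet has $f$ elements. It follows that $\eta(t)=\sum_i\eta_it^i$ has nonnegative coefficients.

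Next, observe the polynomial identity
\[
(1-t)^{\lambda+1}\eta(t)=\sum_{D\in\Delta}t^{|D|}(1-t)^{n-|D|}=1-\sum_{D\notin\Delta}t^{|D|}(1-t)^{n-|D|}.
\]
Every set of fewer than $s$ elements lies in $\Delta$, so the last sum is divisible by $t^s$. Hence $\eta(t)$ agrees with $(1-t)^{-\lambda-1}$ modulo $t^s$, which means $\eta_i=\binom{\lambda+i}{\lambda}$ for $i<s$. Setting $t=1-p$ gives
\[
\Prob(J\notin\K')=p^{\lambda+1}\eta(1-p)\geq\sum_{i<s}\binom{\lambda+i}{\lambda}p^{\lambda+1}(1-p)^i .
\]
The right side is the probability that $\lambda+1$ successes occur before $s$ failures in independent trials with success probability $p$. This equals $\Prob(B>\lambda)$ for a binomial $B$ with $s+\lambda$ trials. Since $\K\subseteq\K'$, the claim follows from \eqref{eq:binomial}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{ahlz}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{Conference on Learning Theory}, 2024.

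\bibitem[Alon et~al.(2002)]{akmm}
N.~Alon, G.~Kalai, J.~Matou\v{s}ek, and R.~Meshulam. Transversal numbers for hypergraphs arising in geometry. \emph{Advances in Applied Mathematics}, 29:79--101, 2002.

\bibitem[Assouad(1983)]{assouad}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Bj\"orner and Tancer(2009)]{bt}
A.~Bj\"orner and M.~Tancer. Combinatorial Alexander duality: A short and elementary proof. \emph{Discrete \& Computational Geometry}, 42:586--593, 2009.

\bibitem[Blumer et~al.(1989)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Bourgain et~al.(1978)]{bft}
J.~Bourgain, D.~H. Fremlin, and M.~Talagrand. Pointwise compact sets of Baire-measurable functions. \emph{American Journal of Mathematics}, 100(4):845--886, 1978.

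\bibitem[Bousquet et~al.(2020)]{bhmz}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Chalopin et~al.(2022)]{ccmw}
J.~Chalopin, V.~Chepoi, S.~Moran, and M.~K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. \emph{Journal of Computer and System Sciences}, 127:1--28, 2022.

\bibitem[Daniely and Shalev-Shwartz(2014)]{dss}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{Conference on Learning Theory}, 2014.

\bibitem[Darnst\"adt(2015)]{darnstadt}
M.~Darnst\"adt. The optimal PAC bound for intersection-closed concept classes. \emph{Information Processing Letters}, 115(4):458--461, 2015.

\bibitem[Eagon and Reiner(1998)]{er}
J.~A. Eagon and V.~Reiner. Resolutions of Stanley--Reisner rings and Alexander duality. \emph{Journal of Pure and Applied Algebra}, 130:265--275, 1998.

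\bibitem[Eckhoff(1985)]{eckhoff}
J.~Eckhoff. An upper-bound theorem for families of convex sets. \emph{Geometriae Dedicata}, 19:217--227, 1985.

\bibitem[Ehrenfeucht et~al.(1989)]{ehkv}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3):247--261, 1989.

\bibitem[Goldreich et~al.(1998)]{ggr}
O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4):653--750, 1998.

\bibitem[Hanneke(2016a)]{hanneke16a}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38):1--15, 2016a.

\bibitem[Hanneke(2016b)]{hanneke16b}
S.~Hanneke. Refined error bounds for several learning algorithms. \emph{Journal of Machine Learning Research}, 17:1--55, 2016b.

\bibitem[Kalai(1984)]{kalai}
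G.~Kalai. Intersection patterns of convex sets. \emph{Israel Journal of Mathematics}, 48:161--174, 1984.

\bibitem[Marker and Steinhorn(1994)]{ms}
D.~Marker and C.~Steinhorn. Definable types in o-minimal theories. \emph{Journal of Symbolic Logic}, 59(1):185--198, 1994.

\bibitem[Moran and Warmuth(2016)]{mw}
S.~Moran and M.~K. Warmuth. Labeled compression schemes for extremal classes. In \emph{Algorithmic Learning Theory}, 2016.

\bibitem[Moran and Yehudayoff(2016)]{my}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Mossel et~al.(2022)]{mnsz}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

\bibitem[Rawal and Zhivotovskiy(2026)]{rz}
D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv preprint, 2026.

\bibitem[Simon(2015)]{simon}
H.~U. Simon. An almost optimal PAC algorithm. In \emph{Conference on Learning Theory}, 2015.

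\bibitem[Stanley(1996)]{stanley}
R.~P. Stanley. \emph{Combinatorics and Commutative Algebra}. Birkh\"auser, second edition, 1996.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem[Vapnik and Chervonenkis(1974)]{vc74}
V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, Moscow, 1974.

\bibitem[Yang(2017)]{yang}
G.~Yang. A homological theory of functions. arXiv preprint, 2017.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zh}
N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science}, 742:27--49, 2018.

\end{thebibliography}

\end{document}
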